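\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{standing}{Standing Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mc}{\mathcal}
\newcommand{\e}{\mathsf{e}}
\newcommand{\Npl}{N_{\mathrm{pl}}}
\newcommand{\Nst}{N_{\mathrm{st}}}
\newcommand{\Ntr}{N_{\mathrm{tr}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{State versus plant counter-examples in the synthesis of control Lyapunov functions for uncertain systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counter-example guided inductive synthesis (CEGIS) of a quadratic control Lyapunov function and a linear gain for an uncertain linear system can use two kinds of counter-examples: plants on which a candidate fails, or states at which it fails. We show that this choice changes the worst-case number of iterations exponentially. Consider state dimension $n$, $m$ inputs, a small decrease margin $\delta$, and fixed bounds on the input matrix, the gain and the conditioning of the Lyapunov matrix. Then $O(n/\delta^2)$ plants always suffice. The best deterministic learner that sees the dynamics only at the returned states needs $\exp(\Theta(m^2/\delta))$ of them if the input matrix is known, and $\exp(\Theta(m^2/\delta^2))$ if it is uncertain. These estimates hold up to a factor $n$, when $n\ge m^2/\delta$ and $n\ge m^2/\delta^2$, respectively. The first one also gives the worst-case number of states needed to establish infeasibility when the whole model is available and the states can be chosen freely.
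\end{abstract}

\section{Introduction}

A control Lyapunov function together with a feedback law is the standard certificate of robust stabilizability. For linear systems with polytopic uncertainty, a quadratic function and a linear gain can be computed from one linear matrix inequality (LMI) per vertex \cite{boyd}. When the constraints are too many to be listed, a popular alternative is \emph{counter-example guided inductive synthesis} (CEGIS) \cite{solar}, which repeats two steps:
\begin{enumerate}
\item A \emph{learner} proposes a candidate, based on the counter-examples collected so far;
\item A \emph{verifier} accepts the candidate, or returns a new counter-example on which it fails.
\end{enumerate}

In most CEGIS schemes for Lyapunov functions a counter-example is a \emph{state}, and the learner uses the dynamics at that state \cite{rs15,rs19,chang,ahmed,berger}. Masti, Fabiani, Gnecco and Bemporad \cite{masti} depart from this convention. Their verifier returns a \emph{plant} $(A,B)$ from a compact uncertainty set, their learner solves an LMI, and the loop is shown to terminate. In their examples it does so with five samples or fewer.

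Does the kind of counter-example matter? Plants give convex constraints, whereas states give constraints that are only biconvex in the function and the gain. This makes a single iteration harder, but it does not tell whether a learner with unlimited computing power needs more iterations. For state counter-examples, the bound in \cite{rs15} is exponential in the number of unknown coefficients. The polynomial bound in \cite{rs19} relies on a demonstrator, which supplies the input at each state and thereby makes the constraints linear. Closest to our setting, Wang, Berger and Jungers \cite{wang} impose the biconvex constraints on randomly sampled transitions of a system with known input matrix. Their guarantee rests on a covering of the unit sphere, whose size is exponential in the state dimension. To our knowledge, it was not known whether any exponential dependence is necessary, or on which parameters.

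In this paper we answer both questions. Let $n$ and $m$ be the state and input dimensions, and let $\delta$ be the relative decrease margin, taken below an absolute constant. Fix bounds on the input matrix, the gain and the conditioning of the Lyapunov matrix. Set $q=1$ if the input matrix is known, and $q=2$ if it is uncertain. A standard argument shows that $O(n/\delta^2)$ plants suffice. For states, our contributions are as follows:
\begin{itemize}
\item We design a learner that needs at most $n\exp(O(m^2/\delta^q))$ counter-examples, each consisting of a single transition. The exponent does not depend on $n$;
\item For $n$ above an absolute constant, we prove that every deterministic learner needs $\exp(\Omega(\min\{n,m^2/\delta^q\}))$ counter-examples in the worst case, on feasible problems, even if it is shown the action of \emph{all} plants at each returned state. The exponent is thus tight for $n\ge m^2/\delta^q$;
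\item We exhibit $O(m/\delta)$ plants with a common input matrix that admit no quadratic function and linear gain, although it takes $\exp(\Omega(\min\{n,m^2/\delta\}))$ states to show this, however they are chosen.
\end{itemize}

Several of our tools come from other areas. Sets of examples that each eliminate few hypotheses are the classical obstruction in learning from equivalence queries \cite{angluin,hellerstein}, and our weights follow the weighted majority method \cite{lw}. Reducing a covariance by a Gaussian reweighting is an idea from stochastic localization \cite{eldan,elalaoui}. Our adversarial verifier is a resisting oracle in the sense of \cite{ny}. The outcome is reminiscent of mixed-integer convex optimization, whose oracle complexity is exponential only in the number of integer variables \cite{basu}.

In \S\ref{sec:problem} we define the verifiers and recall the bound for plants. In \S\ref{sec:main} we prove the upper and lower bounds for states. We discuss computational aspects in \S\ref{sec:comp} and give examples in \S\ref{sec:examples}.

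\section{Problem definition and preliminaries}\label{sec:problem}

We consider the uncertain system
\begin{equation}
x(t+1)=A(t)x(t)+B(t)u(t),\quad (A(t),B(t))\in\Omega,
\end{equation}
with $x\in\R^n$, $u\in\R^m$ and $m\ge1$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|x\|_P^2=x^\top Px$, and $\e_i$ for the standard basis vectors.

\begin{standing}
$\Omega$ is nonempty and compact, and $\|B\|\le1$ for all $(A,B)\in\Omega$. Moreover, $0<\delta\le1/8$, and $\kappa\ge11$ is fixed. \hfill$\square$
\end{standing}

A \emph{pair} $(P,K)$, with $P\succ0$, represents the function $V(x)=\|x\|_P^2$ and the controller $u=Kx$. A \emph{transition} is a triple $(x,y,B)$ with $x\ne0$ and $\|B\|\le1$. It records that the successor of $x$ under the input $u$ is $y+Bu$. A pair \emph{satisfies it with margin $s$} if
\begin{equation}\label{eq:decrease}
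\|y+BKx\|_P^2\le(1-s)\|x\|_P^2,
\end{equation}
and \emph{violates} it if \eqref{eq:decrease} fails for $s=0$. The transitions of $\Omega$ at a state $x$ form the set
$$\Omega[x]=\{(x,Ax,B)\mid(A,B)\in\Omega\}.$$
A pair is \emph{valid} if it violates no transition of $\Omega$. This is the condition checked in \cite{masti}. We call $\Omega$ \emph{$\delta$-feasible} if some element of
$$\mc H=\{(P,K)\mid I\preccurlyeq P\preccurlyeq\kappa I,\ \|K\|\le\kappa\}$$
satisfies all its transitions with margin $\delta$. In that case $\|A\|\le\sqrt\kappa+\kappa\le2\kappa$ on $\Omega$.

The learner knows $n,m,\delta,\kappa$, but not $\Omega$. In the case $q=1$, all plants share the same $B$, which the learner also knows. In the case $q=2$ there is no such assumption. The learner may propose any pair, not necessarily in $\mc H$. The verifier accepts it if it is valid. Otherwise, it selects a violated transition $(x,Ax,B)$ of $\Omega$ in any way it likes, and replies according to its type:
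\begin{itemize}
\item A \emph{plant verifier} returns $(A,B)$;
\item A \emph{state verifier} returns $x$ and the whole set $\Omega[x]$;
\item A \emph{transition verifier} returns only $(x,Ax,B)$.
\end{itemize}
Note that $\Omega[x]$ is all that is needed to impose the robust decrease condition at $x$. For each type, we consider the least $N$ such that some deterministic learner has a proposal accepted after at most $N$ counter-examples, for every $\delta$-feasible $\Omega$ and every verifier of that type. These numbers are denoted by $\Npl$, $\Nst$ and $\Ntr$. Clearly, $\Nst\le\Ntr$.

We will use the following standard facts:
\begin{enumerate}
\item[F1)] If $a$ and $a'$ are the least-norm points of closed convex subsets $\mc C\supseteq\mc C'$ of a Euclidean space, then $\|a'\|^2\ge\|a\|^2+\|a'-a\|^2$.
\item[F2)] The unit ball of any norm on $\R^k$ contains at most $(1+2/\rho)^k$ points with pairwise distances above $\rho$. Hence it contains a $\rho$-net of at most that size.
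\item[F3)] A $p\times d$ matrix with independent standard Gaussian entries has expected norm at most $\sqrt p+\sqrt d$ \cite[Ch.~7]{vershynin}. By Jensen's inequality, for independent uniform signs the expected norm is at most $\sqrt{\pi/2}\,(\sqrt p+\sqrt d)$.
\item[F4)] If $\tau$ is uniform on the unit sphere of $\R^k$ and $\|a\|\le1$, then $|\langle\tau,a\rangle|>\rho$ with probability at most $2e^{-k\rho^2/2}$ \cite[Lemma~2.2]{ball}.
\end{enumerate}

We finally recall the benchmark for plants. The argument is the one used for gradient methods for robust LMIs \cite{polyak,calafiore}, and we do not claim it as new.

\begin{lemma}\label{lem:plant}
For $q\in\{1,2\}$, $\Npl\le128\kappa^6n/\delta^2$. \hfill$\square$
\end{lemma}
\begin{proof}
Let $\varepsilon=\delta/(2\kappa)$. The learner takes the $(X,W)$ of least Frobenius norm such that $\varepsilon I\preccurlyeq X\preccurlyeq I$, $\|W\|\le\kappa$, and
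\begin{equation}\label{eq:lmi}
\mc L_{A,B}(X,W):=\begin{bmatrix}X&(AX+BW)^\top\\AX+BW&X\end{bmatrix}\succcurlyeq\varepsilon I
\end{equation}
for all plants seen so far. It proposes $(X^{-1},WX^{-1})$. These are the constraints of the learner in \cite{masti}. They are feasible, because a pair $(P,K)\in\mc H$ with margin $\delta$ gives $\mc L_{A,B}(P^{-1},KP^{-1})\succcurlyeq(1-\sqrt{1-\delta})\kappa^{-1}I\succcurlyeq\varepsilon I$.

For a counter-example $(A,B)$, the matrix $\mc L_{A,B}$ has a negative eigenvalue at the current solution, and satisfies \eqref{eq:lmi} at the next one. Since $\|\mc L_{A,B}(X,W)\|\le4\kappa\|(X,W)\|_F$ for all arguments, the solution moves by at least $\delta/(8\kappa^2)$. Its squared norm never exceeds $2\kappa^2n$, so F1 gives the claim.
\end{proof}

\section{Control Lyapunov functions design through state counter-examples}\label{sec:main}

\subsection{The learner task}

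Given a weighted population of pairs, the learner would like to propose one whose counter-examples are all counter-examples for a sizeable part of the population. The plain average need not have this property, as \eqref{eq:decrease} is not jointly convex. We will average after a reweighting that makes the gains nearly agree at each given state.

\begin{lemma}\label{lem:tilt}
Let $\mu$ be a probability vector on finitely many points $F_j$ of a Euclidean space, with $\|F_j\|\le\rho$, and let $\gamma>0$. There is a probability vector $\nu\le e^{\gamma\rho^2/2}\mu$ such that $\mathrm{Cov}_\nu(F)\preccurlyeq I/\gamma$. \hfill$\square$
\end{lemma}
\begin{proof}
The function $\psi(f)=\sum_j\mu_je^{-\gamma\|F_j-f\|^2/2}$ is smooth, positive, and vanishes at infinity. It thus has a maximizer $f^\star$. Set $\nu_j=\mu_je^{-\gamma\|F_j-f^\star\|^2/2}/\psi(f^\star)$. The first claim follows from $\psi(f^\star)\ge\psi(0)\ge e^{-\gamma\rho^2/2}$. The second follows from $0\succcurlyeq\nabla^2\log\psi(f^\star)=\gamma^2\mathrm{Cov}_\nu(F)-\gamma I$.
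\end{proof}

\begin{lemma}\label{lem:average}
Let $\mu$ be a probability vector on finitely many pairs $(P_j,K_j)\in\mc H$, and let $\Gamma=32\kappa^3m^2/\delta^q$. There is a probability vector $\nu\le e^\Gamma\mu$ whose average $(\bar P,\bar K)=\E_\nu(P_j,K_j)$ has the following property. For every transition $(x,y,B)$ violated by $(\bar P,\bar K)$, where $B$ is the known matrix if $q=1$,
\begin{equation}\label{eq:average}
\E_\nu\|y+BK_jx\|_{P_j}^2\ge(1-\delta/4)\|x\|_{\bar P}^2.
\end{equation}
\hfill$\square$
\end{lemma}
\begin{proof}
Let $z=y+B\bar Kx$ and $u_j=(K_j-\bar K)x$. Then $y+BK_jx=z+Bu_j$, $\E_\nu u_j=0$, and $\|x\|\le\|x\|_{\bar P}<\|z\|_{\bar P}$. We treat the two cases separately.

i) For $q=1$, apply Lemma~\ref{lem:tilt} to $F_j=(K_j,B^\top P_j)$, with $\rho^2=2m\kappa^2$ and $\gamma=8m/\delta$. Then $\gamma\rho^2/2\le\Gamma$. Applying the covariance bound to each of the $m$ rows of the two blocks gives
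$$\E_\nu\|u_j\|^2\le\frac m\gamma\|x\|^2,\quad\E_\nu\|B^\top(P_j-\bar P)z\|^2\le\frac m\gamma\|z\|^2.$$
We drop the term $\|Bu_j\|_{P_j}^2$, use $\E_\nu u_j=0$, and apply the Cauchy--Schwarz inequality:
\begin{align*}
\E_\nu\|z+Bu_j\|_{P_j}^2&\ge\|z\|_{\bar P}^2+2\,\E_\nu\langle B^\top(P_j-\bar P)z,u_j\rangle\\
&\ge\|z\|_{\bar P}^2-\tfrac\delta4\|z\|\|x\|\ge(1-\tfrac\delta4)\|z\|_{\bar P}^2.
\end{align*}

ii) For $q=2$, take $F_j=K_j$, $\rho^2=m\kappa^2$ and $\gamma=64\kappa m/\delta^2$, so that $\gamma\rho^2/2=\Gamma$. For any $B$ with $\|B\|\le1$ we have $\E_\nu\|Bu_j\|_{P_j}^2\le\kappa m\|x\|^2/\gamma=(\delta/8)^2\|x\|^2$. By Minkowski's inequality,
$$\big(\E_\nu\|z+Bu_j\|_{P_j}^2\big)^{1/2}\ge\|z\|_{\bar P}-\tfrac\delta8\|x\|\ge(1-\tfrac\delta8)\|x\|_{\bar P},$$
and squaring yields \eqref{eq:average}.
\end{proof}

The population we use has one pair for each gain in a net. Let $\mc K$ be a $\delta/(4\sqrt\kappa)$-net of $\{K\mid\|K\|\le\kappa\}$ in the operator norm, with $|\mc K|\le(1+8\kappa^{3/2}/\delta)^{mn}$. For $K\in\mc K$, let $\mc P_K$ be the set of all $P$ such that $(P,K)\in\mc H$ satisfies the transitions received so far with margin $\delta/2$. This set is compact and convex. In Algorithm~\ref{alg}, filled bullets are the learner's steps.

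\begin{algorithm}[h]
\caption{CEGIS with transition counter-examples}\label{alg}
\textbf{Initialization:} Set $\lambda=(16\kappa/\delta)^2$.\\
\textbf{Iteration:}
\begin{itemize}
\item[$\bullet$] \textbf{If} all the sets $\mc P_K$ are empty, declare infeasibility.
\item[$\bullet$] For each nonempty $\mc P_K$, find its element $P_K$ of least Frobenius norm and set $\omega_K=\exp(-\lambda\|P_K\|_F^2)$. Set $\omega_K=0$ for the other gains.
\item[$\bullet$] Apply Lemma~\ref{lem:average} to the pairs $(P_K,K)$, with $\mu$ proportional to $\omega$, and propose $(\bar P,\bar K)$.
\item[$\circ$] Accept, or return a violated transition and repeat.
\end{itemize}
\end{algorithm}

\begin{theorem}\label{th:upper}
There is $C=C(\kappa)$ such that, for every $\Omega$ and every transition verifier, Algorithm~\ref{alg} stops after at most $n\exp(Cm^2/\delta^q)$ counter-examples. It either finds a valid pair or declares infeasibility. In the latter case, no element of $\mc H$ satisfies the received transitions with margin $\delta$. \hfill$\square$
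\end{theorem}
\begin{proof}
We first justify the declaration of infeasibility, and then bound the number of iterations.

i) Suppose that $(P,K)\in\mc H$ satisfies the received transitions with margin $\delta$. If $K'\in\mc K$ is nearest to $K$, then for each of them
$$\|y+BK'x\|_P\le(\sqrt{1-\delta}+\tfrac\delta4)\|x\|_P\le\sqrt{1-\tfrac\delta2}\,\|x\|_P.$$
Hence $P\in\mc P_{K'}$, and infeasibility is not declared.

ii) Consider a counter-example $(x,y,B)$, scaled so that $\|x\|=1$, after which some set $\mc P_{K'}$ is still nonempty. Let $z_K=y+BKx$. Since $\|z_{K'}\|\le\sqrt\kappa$, we have $\|z_K\|\le3\kappa$ for all $K\in\mc K$. For the pairs in use before the update, define
$$\ell_K=\|z_K\|_{P_K}^2-(1-\delta/2)\|x\|_{P_K}^2\le9\kappa^3.$$
By \eqref{eq:average}, $\E_\nu\ell_K\ge\delta/4$. The gains with $\ell_K\ge\delta/8$ therefore have $\nu$-mass at least $\delta/(72\kappa^3)$, and $\mu$-mass at least $\theta_0=\delta e^{-\Gamma}/(72\kappa^3)$.

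For such a gain, either $\mc P_K$ becomes empty or it has a new least-norm element $P'$. In the second case $\|z_K\|^2\le\|z_K\|_{P'}^2\le\kappa$, and
$$\tfrac\delta8\le\tr\big[(P_K-P')(z_Kz_K^\top-(1-\tfrac\delta2)xx^\top)\big]\le2\kappa\|P_K-P'\|_F.$$
By F1, $\|P'\|_F^2\ge\|P_K\|_F^2+1/\lambda$. In both cases $\omega_K$ is at least halved. No weight increases, so the total weight is multiplied by at most $1-\theta_0/2$.

The total weight is initially at most $|\mc K|$, and it is at least $\exp(-\lambda\kappa^2n)$ while some $\mc P_K$ is nonempty. The number of counter-examples is thus at most
$$1+\frac{2n}{\theta_0}\Big(m\log(1+8\kappa^{3/2}/\delta)+\lambda\kappa^2\Big),$$
which is bounded by $n\exp(Cm^2/\delta^q)$.
\end{proof}

\subsection{The verifier task}

To delay the learner, the verifier needs transitions that jointly exclude every pair, while each of them excludes very few.

\begin{definition}\label{def:hard}
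A set $\mc T$ of transitions with $\|x\|=1$ is \emph{$(s,\theta)$-hard} if:
\begin{enumerate}
\item[H1)] Every pair violates some element of $\mc T$;
\item[H2)] There is a random pair $(P_*,K_*)$, with $I\preccurlyeq P_*\preccurlyeq11I$ and $\|K_*\|\le1/4$, that satisfies any given element of $\mc T$ with margin $s$ with probability at least $1-\theta$. \hfill$\square$
\end{enumerate}
\end{definition}

A hard set stays hard when unused states and inputs are added. Indeed, we can pad the transitions and $K_*$ with zeros, extend $P_*$ by the identity, and restrict any given pair to the original coordinates. Below, $c_0>0$ is a small absolute constant.

We start with a known input matrix. In the next construction the uncontrollable part of the state admits no quadratic Lyapunov function, in the spirit of the examples in \cite{ando}. The controller writes the columns of its gain into separate registers. The function can then be made to decrease at all states, except those whose registers approximate the entire gain.

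\begin{lemma}\label{lem:known}
Let $k\ge4$ and $0<s\le2^{-21}$. There is a set $\Omega$ of at most $m/s$ plants, with state dimension $k$ and a common $B$, whose transitions at unit states are $(s,\theta)$-hard with
$$\theta=\exp(-c_0\min\{k,m^2/s\}).$$
Moreover, for each state $x$, the random pair in H2 satisfies all of $\Omega[x]$ simultaneously with margin $s$ with probability at least $1-\theta$. \hfill$\square$
\end{lemma}
\begin{proof}
Let $p=\min\{m,\lfloor k/4\rfloor\}$, and let $d$ be the largest power of two not exceeding $\min\{k/(4p),2^{-21}p/s\}$. Then
\begin{equation}\label{eq:pd}
pd\ge2^{-22}\min\{k,m^2/s\},\qquad sD\le2^{-21}p,
\end{equation}
where $D=\max\{p,d\}$. We use $p$ inputs and the state
$$x=(v,w,r,R)\in\R^d\times\R^d\times\R^p\times\R^{p\times d},$$
whose dimension is at most $4pd\le k$. Any further coordinates are mapped to zero and enter the function through their squared norm, which preserves the estimates below.

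Let $h_1,\ldots,h_d$ be an orthonormal basis of $\R^d$ with entries $\pm1/\sqrt d$, taken from a Hadamard matrix, and let $\alpha=1+s$. Set $Bu=(0,0,u,0)$. The $2d\le m/s$ plants are given by
\begin{align*}
A_ix&=(0,\ v_i\e_i,\ 0,\ r\e_i^\top),&&i=1,\ldots,d,\\
A_j'x&=(\alpha\langle h_j,w\rangle h_j,\ 0,\ 0,\ 0),&&j=1,\ldots,d.
\end{align*}

i) \emph{No pair is valid.} If $(P,K)$ were valid, $X=P^{-1}$ would satisfy $(A+BK)X(A+BK)^\top\preccurlyeq X$ for every plant. Evaluate this inequality on $(0,\e_i,0,0)$ for $A_i$, and on $(h_j,0,0,0)$ for $A_j'$. Both vectors are annihilated by $B^\top$, so the diagonal blocks of $X$ satisfy
$$(X_{vv})_{ii}\le(X_{ww})_{ii},\qquad\alpha^2h_j^\top X_{ww}h_j\le h_j^\top X_{vv}h_j.$$
Summing gives $\alpha^2\tr X_{ww}\le\tr X_{vv}\le\tr X_{ww}$, which is impossible.

ii) \emph{Each state excludes few pairs.} For $G\in\R^{p\times d}$ with $\|G\|\le1/8$, let $K_*x=\alpha Gw$ and $\|x\|_{P_*}^2=2V(x)$, where
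\begin{align*}
V(x)={}&\|v\|^2+(1-s)\|w\|^2\\
&+4\|r-Gv\|^2+\|R-G\diag(w)\|_F^2.
\end{align*}
The map $x\mapsto(v,w,r-Gv,R-G\diag(w))$ is within $1/8$ of the identity in norm, and the four weights lie in $[3/4,4]$. Hence $I\preccurlyeq P_*\preccurlyeq11I$. Also, $\|K_*\|\le1/4$ and $4\alpha^2\|G\|^2\le1/8$.

Under $A_i$, the closed-loop successor $x^+$ of any state satisfies
\begin{align*}
V(x^+)&=(1-s)v_i^2+4\alpha^2\|Gw\|^2+\|r-v_iG\e_i\|^2\\
&\le(1-s)v_i^2+\tfrac18\|w\|^2+2\|r-Gv\|^2\\
&\qquad+\tfrac1{32}(\|v\|^2-v_i^2)\ \le\ (1-s)V(x).
\end{align*}
For $A_j'$, write $w=\xi h_j+w_\perp$ with $w_\perp\perp h_j$. Then
$$V(x^+)=\alpha^2\xi^2+4\alpha^2\|Gw_\perp\|^2\le\alpha^2\xi^2+\tfrac18\|w_\perp\|^2.$$
Since $\alpha^2-(1-s)^2=4s$ and $1-s\ge3/4$, the inequality $V(x^+)>(1-s)V(x)$ implies
$$\tfrac7{16}\|w_\perp\|^2+\tfrac34\|R-G\diag(w)\|_F^2<4s\xi^2.$$
In particular, $\xi\ne0$. As $\|G\diag(w_\perp)\|_F\le\|w_\perp\|/8$, we get $\|R-\xi G\diag(h_j)\|_F<3\sqrt s\,|\xi|$, that is,
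\begin{equation}\label{eq:ball}
\|G-d\,\xi^{-1}R\diag(h_j)\|_F<3\sqrt{sd}.
\end{equation}
Thus, the matrices $G$ that fail at a given $x$ lie in $d$ Frobenius balls of radius $\rho=3\sqrt{sd}$, whose centers depend only on $x$.

iii) \emph{The random pair.} Draw $G$ with independent centered Gaussian entries of variance $\sigma^2=1/(1024D)$, and condition on $\|G\|\le1/8$. By F3 and Markov's inequality, this event has probability at least $1/2$. The conditional density is then at most $2(2\pi\sigma^2)^{-pd/2}$. A ball of radius $\rho$ in $\R^{pd}$ has volume at most $(2\pi e\rho^2/(pd))^{pd/2}$. By \eqref{eq:pd} and \eqref{eq:ball}, the probability of failure at $x$ is at most
$$2d\Big(\frac{9216\,e\,sD}{p}\Big)^{pd/2}\le2d\cdot2^{-3pd}\le4^{-pd}.$$
The first inequality in \eqref{eq:pd} completes the proof.
\end{proof}

This already gives a bound that depends neither on the verifier's choices nor on the learner's ignorance of the model.

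\begin{theorem}\label{th:refute}
Let $n\ge4$ and $\delta\le2^{-21}$.
\begin{enumerate}
\item[i)] There is a set $\Omega$ of at most $m/\delta$ plants, with a common $B$ and no valid pair, such that the following holds. For any collection of fewer than $\exp(c_0\min\{n,m^2/\delta\})$ states, some element of $\mc H$ satisfies all transitions of $\Omega$ at those states with margin $\delta$.
\item[ii)] For every $\Omega$ with a common $B$ and no valid pair, there is a collection of at most $n\exp(Cm^2/\delta)$ states for which no such element exists, where $C=C(\kappa)$. \hfill$\square$
\end{enumerate}
\end{theorem}
\begin{proof}
Part i) follows from Lemma~\ref{lem:known} and a union bound. For ii), run Algorithm~\ref{alg} with $q=1$. No proposal can be accepted, so by Theorem~\ref{th:upper} the states of the returned transitions form such a collection.
\end{proof}

\begin{remark}
On the finite set in i), the scheme of \cite{masti} declares infeasibility within $m/\delta$ iterations, since it never receives the same plant twice. In contrast, a problem that imposes the decrease condition only at sampled states, as in \cite{wang}, remains feasible with margin $\delta$ until the number of states reaches the bound in i). \hfill$\square$
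\end{remark}

When $B$ is uncertain, a transition can send the input to any register. The function can then gain an amount that is linear in the input, rather than quadratic. This lets the controller use smaller inputs and store more columns.

\begin{lemma}\label{lem:uncertain}
Let $k\ge2^{17}$ and $0<s\le2^{-15}$. In state dimension $k$ there is an $(s,\theta)$-hard set with $\theta=2\exp(-c_0\min\{k,m^2/s^2\})$. \hfill$\square$
\end{lemma}
\begin{proof}
Set $p=\min\{m,\lfloor\sqrt{k/2^{17}}\rfloor\}$ and
$$d=\Big\lfloor\min\Big\{\frac k{2p},\frac p{(128s)^2}\Big\}\Big\rfloor,\qquad a=2^{-7}\sqrt{p/d}.$$
Then $d\ge2^{16}p$, so that $s\le a\le2^{-15}$. Moreover, $pd\ge2^{-15}\min\{k,m^2/s^2\}$.

We use $p$ inputs and the state $x=(w,R)\in\R^d\times\R^{p\times d}$, of dimension at most $k$. Let $f_i=(\e_i,0)$, $B_iu=(0,u\e_i^\top)$, $\alpha=1+a$ and $\beta=2^{-14}$. The set $\mc T$ consists of:
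\begin{enumerate}
\item[T1)] $(f_i,\alpha f_i,B_i)$, for $i=1,\ldots,d$;
\item[T2)] All $(x,y,B)$ with $\|x\|=1$, $\|y\|\le1/4$ and $\|B\|\le1$;
\item[T3)] $(z^-,\sqrt{1-\beta}\,z^+,0)$, for all signs $\sigma_i$ and unit vectors $b_i\in\R^p$, where $z^\pm=(2d)^{-1/2}\sum_i\sigma_i(f_i\pm B_ib_i)$.
\end{enumerate}

i) \emph{Property H1.} Suppose that $(P,K)$ violates no element of $\mc T$, and scale $P$ so that its least eigenvalue is $1$. From T2 with $B=0$ we get $P\preccurlyeq16I$. From T2 with $y=0$ and $B=B_1$ we get $\|K\|\le4$. Hence the vectors $u_i=Kf_i$ satisfy $\sum_i\|u_i\|^2\le16p$, and their mean norm is at most $4\sqrt{p/d}$.

Let $g_i=B_i^\top Pf_i$. By T1, $(\alpha^2-1)\|f_i\|_P^2+2\alpha\langle g_i,u_i\rangle\le0$, so $\|g_i\|\|u_i\|\ge a/2$. By convexity of the reciprocal,
$$\frac1d\sum_i\|g_i\|\ge\frac a8\sqrt{d/p}=2^{-10}.$$
In T3, take $b_i=g_i/\|g_i\|$ and independent uniform signs. Then
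$$\E\big(\|z^+\|_P^2-\|z^-\|_P^2\big)=\frac2d\sum_i\|g_i\|\ge2^{-9}.$$
However, T3 gives $\|z^+\|_P^2-\|z^-\|_P^2\le\beta\|z^+\|_P^2\le2^{-10}$ for every choice of signs, a contradiction.

ii) \emph{Property H2.} Let $S\in\R^{p\times d}$ have independent uniform entries $\pm1/\sqrt p$, and condition on $\|S\|\le3(1+\sqrt{d/p})$. By F3, this event has probability at least $1/2$. Let $K_*x=4aSw$ and $\|x\|_{P_*}^2=2V(x)$, where
$$V(x)=\|w\|^2+\|R\|_F^2-\textstyle\sum_iw_i\langle S\e_i,R\e_i\rangle.$$
The columns of $S$ are unit vectors, so $\frac12\|x\|^2\le V(x)\le\frac32\|x\|^2$. Also, $\|K_*\|\le12a+12/128\le1/4$.

For T1, $V(x)=1$ and
$$V(x^+)=\alpha^2-4a\alpha+16a^2=1-2a+13a^2\le1-a.$$
For T2, $V(x^+)\le3/8\le(1-a)V(x)$. For T3, $V(z^\pm)=1\mp Z/2$, with $Z=\frac1d\sum_i\langle S\e_i,b_i\rangle$. If $Z\ge-\beta/2$, then $a\le\beta/2$ gives
$$(1-\beta)V(z^+)\le1-\tfrac34\beta\le(1-a)V(z^-).$$
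Before conditioning, $Z$ is a sum of independent signs whose squared coefficients add up to $1/(pd)$. By Hoeffding's inequality, the conditional probability that $Z<-\beta/2$ is at most $2\exp(-\beta^2pd/8)$. As $a\ge s$, the claim follows.
\end{proof}

It remains to turn a hard set into a \emph{feasible} problem for a state verifier. The difficulty is that $\Omega[x]$ displays the action of every plant, including those that account for the other replies. We conceal them by attaching nearly orthogonal tags to the states.

\begin{lemma}\label{lem:tags}
Let $n\ge4$ and $k=\lfloor n/4\rfloor$. Suppose that there is a $(4097\delta,\theta)$-hard set $\mc T$ in state dimension $k$, with a common $B$ if $q=1$. Then
$$\Nst\ge\min\{1/\theta,\tfrac12e^{k/8192}\}-1.$$
\hfill$\square$
\end{lemma}
\begin{proof}
Write $\R^n=E\oplus E^\perp$, where $E=\R^k$ carries $\mc T$. Let $\mc B$ consist of the common $B$ if $q=1$, and of all $n\times m$ matrices of norm at most $1$ if $q=2$. Set
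$$\Omega_0=\{(A,B)\mid\|A\|\le1/32,\ B\in\mc B\}.$$
Fix a learner and an integer $T<\min\{1/\theta,\frac12e^{k/8192}\}$. We first construct $T$ replies, and then a $\delta$-feasible $\Omega$ for which they are correct.

i) Let $(P,K)$ be the $i$-th proposal. By H1, its restriction to $E$ violates some $(x_i,y_i,B_i)\in\mc T$. The vectors $\tau\in E^\perp$ with $B_iK\tau=0$ and $P\tau\perp E$ form a subspace of dimension at least $3k-2k=k$. By F4 and a union bound, it contains a unit vector $\tau_i$ with $|\langle\tau_i,\tau_j\rangle|\le1/64$ for all $j<i$. Set
$$\hat x_i=x_i+64\tau_i,\qquad\hat y_i=y_i+64\tau_i.$$
The tag adds $64^2\|\tau_i\|_P^2$ to both sides of \eqref{eq:decrease} with $s=0$. Hence $(P,K)$ violates $(\hat x_i,\hat y_i,B_i)$. The reply is the state $\hat x_i$, together with the set
\begin{equation}\label{eq:reply}
\Omega_0[\hat x_i]\cup\{(\hat x_i,\hat y_i,B_i)\}.
\end{equation}

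ii) Since $T\theta<1$, by H2 some realization $(P_*,K_*)$ satisfies all the $(x_i,y_i,B_i)$ with margin $4097\delta$. Extend $P_*$ by the identity and $K_*$ by zero on $E^\perp$, and let $z_i=\hat y_i+B_iK_*\hat x_i$. As $\|x_i\|_{P_*}\ge1$ and $4097=1+64^2$,
\begin{equation}\label{eq:tagmargin}
\|z_i\|_{P_*}^2\le(1-4097\delta)\|x_i\|_{P_*}^2+64^2\le(1-\delta)\|\hat x_i\|_{P_*}^2.
\end{equation}
Define $\Omega=\Omega_0\cup\{(A_i,B_i)\}_{i=1}^T$, where
$$A_i=-B_iK_*+\frac{z_i\hat x_i^\top P_*}{\|\hat x_i\|_{P_*}^2}.$$
By \eqref{eq:tagmargin} and the Cauchy--Schwarz inequality, $(P_*,K_*)$ satisfies every transition of $(A_i,B_i)$ with margin $\delta$. The same holds on $\Omega_0$, because $11(\frac1{32}+\frac14)^2\le\frac78$. Thus $\Omega$ is $\delta$-feasible.

Finally, $A_i\hat x_i=\hat y_i$. For $j\ne i$ we have $|\hat x_i^\top P_*\hat x_j|\le11+64$, while $\|z_i\|\le\|\hat x_i\|_{P_*}$ and $\|\hat x_i\|_{P_*}\ge64$. Therefore,
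$$\|A_i\hat x_j\|\le\tfrac14+\tfrac{75}{64}<2\le\tfrac1{32}\|\hat x_j\|,$$
which means that $(\hat x_j,A_i\hat x_j,B_i)\in\Omega_0[\hat x_j]$. Hence \eqref{eq:reply} is exactly $\Omega[\hat x_i]$ for every $i$, and the learner receives $T$ counter-examples on $\Omega$.
\end{proof}

\subsection{The number of counter-examples}

We can now compare the three verifiers.

\begin{theorem}\label{th:main}
There are absolute constants $c,\delta_0,n_0>0$, and $C=C(\kappa)$, such that the following holds for $n\ge n_0$, $m\ge1$, $\delta\le\delta_0$ and $q\in\{1,2\}$. We have $\Npl\le Cn/\delta^2$, whereas
\begin{equation}\label{eq:main}
e^{c\min\{n,\,m^2/\delta^q\}}\le\Nst\le\Ntr\le n\,e^{Cm^2/\delta^q}.
\end{equation}
In addition, $\Nst\le(C/\delta)^n$. \hfill$\square$
\end{theorem}
\begin{proof}
The bound on $\Npl$ is Lemma~\ref{lem:plant}, and the bound on $\Ntr$ follows from Theorem~\ref{th:upper}. For the lower bound, apply Lemma~\ref{lem:tags} to the hard set of Lemma~\ref{lem:known} if $q=1$, or of Lemma~\ref{lem:uncertain} if $q=2$, with $s=4097\delta$. This gives
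$$\Nst\ge\tfrac12\exp(c_1\min\{n,m^2/\delta^q\})-1$$
for an absolute $c_1>0$. The minimum is at least $\min\{n_0,1/\delta_0\}$, so \eqref{eq:main} holds with $c=c_1/2$ for suitable $n_0$ and $\delta_0$.

For the last claim, let the learner propose any $(P,K)\in\mc H$ that satisfies all revealed transitions with margin $\delta$. Normalize the returned states. Let $x$ be a new one, with offending plant $(A,B)$, and let $x'$ be an earlier one. Since $\|A+BK\|\le3\kappa$,
\begin{align*}
\|x\|_P<\|(A+BK)x\|_P&\le\sqrt{1-\delta}\,\|x'\|_P+3\kappa^{3/2}\|x-x'\|\\
&\le\|x\|_P-\delta/2+4\kappa^{3/2}\|x-x'\|.
\end{align*}
The returned states are thus more than $\delta/(8\kappa^{3/2})$ apart, and F2 concludes the proof.
\end{proof}

\begin{remark}
For $n\ge m^2/\delta^q$, both $\log\Nst$ and $\log\Ntr$ are of order $m^2/\delta^q$, up to an additive $\log n$. Showing the learner all the plants at a state, rather than one, does not improve this order. For smaller $n$, Theorem~\ref{th:main} determines $\log\Nst$ only up to a factor of order $\log(1/\delta)$. \hfill$\square$
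\end{remark}

\section{Computational aspects}\label{sec:comp}

\subsection{The role of joint design}

The exponential cost appears only when both $P$ and $K$ are sought. Suppose that some pair in $\mc H$ has margin $\delta$ on $\Omega$, and that the learner is told its gain $K$. It can then propose $(P_K,K)$, and each counter-example has $\ell_K\ge\delta/2$. As in the proof of Theorem~\ref{th:upper}, $\lambda\kappa^2n=O(n/\delta^2)$ transitions suffice.

If the learner is told $P$ instead, then \eqref{eq:decrease} is convex in $K$. Each counter-example moves the gain of least Frobenius norm with margin $\delta$ by at least $\delta/(2\sqrt\kappa)$. By F1, $4\kappa^3m/\delta^2$ transitions suffice.

Note that Algorithm~\ref{alg} handles an exponentially large net. It is meant to settle the number of verifier calls, and we do not propose it as a practical method.

\subsection{Returning a row instead of a state}

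The advantage of plants does not come from their larger number of entries. If $(X^{-1},K)$ is not valid, there are a plant and a vector $\zeta$ such that $\|(A+BK)^\top\zeta\|_X>\|\zeta\|_X$. Let $z$ be the unit vector along $(-(A+BK)^\top\zeta,\zeta)$. Then $z^\top\mc L_{A,B}(X,KX)z<0$.

The proof of Lemma~\ref{lem:plant} goes through if \eqref{eq:lmi} is replaced by the scalar constraint $z^\top\mc L_{A,B}z\ge\varepsilon$. This constraint involves the plant only through $\zeta^\top[A\ \ B]$. Hence $O(n/\delta^2)$ counter-examples also suffice if the verifier returns just $\zeta$ and this single row, while the products $Ax$ lead to \eqref{eq:main}.

\section{Examples}\label{sec:examples}

\subsection{A single plant}

A weaker effect is already visible without uncertainty. Let $x=(z,r)\in\R\times\R^m$, with $z^+=(1+\delta)z$ and $r^+=u$. This plant is not stabilizable. For $\|g\|\le1$, consider
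$$V(x)=z^2+\|r-gz\|^2,\qquad u=(1+\delta)gz,$$
which defines an element of $\mc H$ after scaling $V$. Then $V(x^+)=(1+\delta)^2z^2$, and the margin $\delta$ can fail only if $z\ne0$ and $\|g-r/z\|^2<5\delta$. By comparing volumes, at least $(5\delta)^{-m/2}$ states are needed to exclude all $g$. The controller simply moves the unstable eigenvector away from the samples.

\subsection{Two regimes with known input matrix}

With one input and $\delta=1/n$, Theorem~\ref{th:main} gives $\Npl=O(n^3)$ and $\Nst=2^{\Theta(n)}$. With a fixed small margin and $n=m^2$, it gives $\Npl=O(n)$ and again $\Nst=2^{\Theta(n)}$. In the second regime, Theorem~\ref{th:refute} provides $O(\sqrt n)$ plants whose infeasibility cannot be shown with fewer than $2^{\Omega(n)}$ states. These comparisons are asymptotic, as our constants are far from optimized.

\section{Conclusion}

We have shown that plant counter-examples can be exponentially more efficient than state counter-examples in the joint synthesis of a quadratic control Lyapunov function and a linear gain. For fixed conditioning bounds, small margin and large state dimension, the worst-case number of states is exponential in $m^2/\delta$ with a known input matrix and in $m^2/\delta^2$ with an uncertain one, up to a factor $n$. The lower bound on feasible problems concerns deterministic learners and a verifier that is free to choose among the violated states. We leave open the case of a verifier that returns a most violated state, the exact order when $n<m^2/\delta^q$, and the analogue of Theorem~\ref{th:refute} for uncertain $B$, where our bounds place the exponent between $m^2/\delta$ and $m^2/\delta^2$ for large $n$.

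\end{document}
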